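# Bias correction of the cross-validation criterion in a class of singular models: which weight should the held-out observation keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

The corrected cross-validation (CCV) criterion of Yanagihara, Tonda and Matsumoto leaves a weight of about $1/(2n)$ on the held-out observation. Its derivation inverts an information matrix, but its formula does not. We ask when this weight is the right one. We assume that the data have all moments and a density bounded below on a suitable box, and that the log-likelihood ratio is smooth in the bounded coordinates of the data and polynomial in the others. Without differentiability in the parameter, we show that the bias of CCV equals the increment in $n$ of the optimism of the maximized log-likelihood, up to a remainder of explicit order. If the model is also analytic on a compact subanalytic parameter set, with Bernstein exponent $\kappa<1$, the weight that removes the leading bias is $\kappa/\{2(1-\kappa)n\}$. Thus $1/(2n)$ is right exactly when $\kappa=1/2$, whatever the singularities of the model. Under misspecification, any positive rational multiple of $1/n$ can be the right weight, and CCV is asymptotically more biased than ordinary cross-validation when $\kappa<1/3$. For lattice data, the bias of CCV need not tend to zero.

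*AMS subject classification:* primary 62F12; secondary 62B10, 62E20

*Keywords:* Bernstein condition; Bias correction; Cross-validation; Learning curve; Model misspecification; Singular model; Weighted log-likelihood function

## 1. Introduction

Suppose that $p$-variate observations come from the true model

$$M^*:\ y_i\sim i.i.d.\ \varphi(y_i)\quad(i=1,\dots,n),\tag{1}$$

and that we fit by maximum likelihood a candidate model

$$M:\ y_i\sim i.i.d.\ f(y_i|\theta)\quad(\theta\in\Theta),\tag{2}$$

which need not contain $\varphi$. The cross-validation (CV) criterion of Stone [9] is a biased estimator of the predictive Kullback–Leibler (K–L) risk, because each of its fits uses only $n-1$ observations. Yanagihara et al. [16] showed that in a regular model the bias is $-n^{-1}\mathrm{tr}(J^{-1}I)+O(n^{-2})$, where $J$ and $I$ are the two information matrices. They also found that the leading term disappears if the held-out observation keeps the weight $1/(2n)$ in the log-likelihood. This is the corrected CV (CCV) criterion. Other weights and discrepancies were studied by Yanagihara et al. [17], higher-order corrections by Yanagihara and Fujisawa [15], and multifold corrections by Burman [4] and Vidoni [11]. These corrections are justified by Taylor expansions of a regular estimator.

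Such expansions can fail in factor analysis, reduced rank regression, mixtures and neural networks, where $J$ may be singular and the estimator may jump as the data vary (see [5,12]). CCV can still be computed there. It is therefore natural to ask whether the number $1/2$ belongs to maximum likelihood itself or only to its quadratic approximation.

As far as we know, the theory of singular models stops one order short of this question. For correctly specified analytic models, Watanabe [12, Chapter 6] showed that the excess risk per observation of the maximum likelihood estimator (MLE) is $r_n=c/n+o(n^{-1})$. The bias of CV is $n(r_n-r_{n-1})$, for which this gives only $o(1)$, and not even a sign. For Bayes estimation, Watanabe [13] proved the asymptotic equivalence of CV and WAIC. Watanabe [14] and Nagayasu and Watanabe [7] found Bayes learning curves of orders $n^{-2/3}$ and $n^{-1/2}$ under misspecification.

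We answer the question for continuous data by assuming regularity in the observation (Condition A below) in place of regularity in the parameter. Under this condition, we express the bias for every weight through the optimism of the maximized log-likelihood. For models that are also analytic (Condition B) and have Bernstein exponent $\kappa<1$, we deduce that the correcting weight is

$$w=\frac{\kappa}{2(1-\kappa)}\cdot\frac1n .$$

It depends on the model and the true distribution only through $\kappa$. Under mild further conditions, correct specification gives $\kappa=1/2$, so the weight of [16] survives arbitrary singularities. Under misspecification it can be wrong.

Section 2 introduces the criteria and Condition A. Section 3 proves the expansion of the bias and determines the weight. Section 4 gives examples that show the range of the weight and the limits of the theorems.

## 2. Risk and weighted CV criteria

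Let $\Theta$ be a compact metric space and let $\log f(y|\theta)$ be continuous in $\theta$. All expectations are under (1). Write $L(\theta|Y)=\sum_{i=1}^n\log f(y_i|\theta)$, let $\hat\theta$ be an MLE, and let $U$ be an independent copy of the sample $Y$. The risk and the optimism are

$$R_{\rm KL}=E[-2L(\hat\theta|U)],\qquad b_n=R_{\rm KL}-E[-2L(\hat\theta|Y)].$$

Thus $b_n$ is the quantity that AIC approximates by twice the number of parameters.

For $0\le w\le1$, let $\hat\theta_i(w)$ maximize $\sum_{j\ne i}\log f(y_j|\theta)+w\log f(y_i|\theta)$. Ties may be broken in any measurable way. Define

$$\mathrm{CV}(w)=-2\sum_{i=1}^n\log f(y_i|\hat\theta_i(w)),\qquad B_n(w)=R_{\rm KL}-E[\mathrm{CV}(w)].\tag{3}$$

Ordinary CV is the case $w=0$, with $\hat\theta_i(0)$ computed without $y_i$. CCV is the case $w=1/(2n)+O(n^{-2})$. We denote their biases by $B_{\rm CV}$ and $B_{\rm CCV}$.

Suppose that $E\log f(y|\theta)$ has a finite maximum at $\theta_0$, not necessarily unique, and put

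$$\ell_\theta(y)=-2\log\frac{f(y|\theta)}{f(y|\theta_0)},\qquad K(\theta)=E\ell_\theta\ge0,\qquad\|\ell_\theta\|=(E\ell_\theta^2)^{1/2}.$$

We shall use

$$r_n=EK(\hat\theta),\qquad M_n(w)=E\min_\theta\Big\{\sum_{i<n}\ell_\theta(y_i)+w\ell_\theta(y_n)\Big\},\qquad M_n=M_n(1).$$

The function $M_n(w)$ is the maximum likelihood analogue of the generating function used for Bayes estimation in [14]. With $\Delta a_n=a_n-a_{n-1}$, we have

$$M_n(0)=M_{n-1},\qquad b_n=nr_n-M_n,\qquad B_{\rm CV}=n\Delta r_n.\tag{4}$$

**Condition A.** After an affine change of coordinates, the observation is $y=(x,z)\in[0,1]^{p_1}\times\mathbb R^{p_2}$, where $p_1+p_2=p$ and either block may be absent. Moreover:

1. $\varphi\ge c_0>0$ on $Q=[0,1]^p$, and $z$ has moments of all orders.
2. $\ell_\theta(x,z)$ is a polynomial in $z$ of degree at most a fixed $g\ge1$. Its coefficients are $C^\infty$ functions of $x$, and each of their derivatives, including that of order zero, is bounded uniformly in $\theta$.

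The second requirement holds for normal models with a continuous mean and positive definite covariance structure, for tanh networks with bounded inputs and a normal error model, and for finite mixtures of normal densities truncated to a box. It does not hold for untruncated normal mixtures or Cauchy models fitted to unbounded data.

The size of the bias will be measured through the Bernstein condition (see, e.g., [2])

$$\|\ell_\theta\|\le CK(\theta)^\kappa\quad\text{for all }\theta\in\Theta,\tag{5}$$

where $0^0=1$. Under Condition A, it always holds with $\kappa=0$. For $0\le\kappa<1$, put

$$\lambda=\frac1{1-\kappa},\qquad\gamma=1-\frac\lambda2=\frac{1-2\kappa}{2(1-\kappa)}.$$

## 3. Bias of the weighted CV criterion

### 3.1. Asymptotic expansion without regularity in the parameter

We first relate the bias to the optimism. Neither identifiability nor differentiability in $\theta$ is needed.

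**Theorem 1.** *Assume Condition A and (5) with some $\kappa\in[0,1)$. For every $\varepsilon>0$, uniformly in $w\in[0,1]$,*

$$B_n(w)=b_n-b_{n-1}+\Big(w-\frac1{2n}\Big)b_n+O\big((w+n^{-1})\,n^{\gamma-1/2+\varepsilon}\big).\tag{6}$$

*In particular, $B_{\rm CCV}=b_n-b_{n-1}+O(n^{\gamma-3/2+\varepsilon})$. Moreover, for every integer $j\ge0$,*

$$\Delta^jM_n,\quad n\Delta^jr_n,\quad\Delta^jb_n\ =\ O(n^{\gamma-j+\varepsilon}).\tag{7}$$

**Proof.** We show that the log-likelihood process contains, up to a negligible error, an independent normal summand. This makes $M_n(w)$ close to a smooth function of $w$ and $n$.

Fix a small $\tau>0$ and let $k=\lceil n^\tau\rceil$. Exponents $C$ do not depend on $n$ or $\tau$, and inequalities are asserted for large $n$. We choose $\tau$ last, so that each of the finitely many factors $k^C$ is at most $n^\varepsilon$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, and $\doteq$ denotes equality up to a negligible term.

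*Step 1: reduction to finitely many statistics.* We use three classical facts (see [10]). A polynomial $P$ of degree at most $k$ in each variable satisfies the inequalities of Markov and Nikolskii,

$$\sup_Q|\partial_iP|\le2k^2\sup_Q|P|,\qquad\sup_Q|P|\le(k+1)^p\|P\|_{L^2(Q)}.\tag{8}$$

By Jackson's theorem, functions with bounded $C^s$ norm on a cube are uniformly within $O(k^{-s})$ of such polynomials.

Let $V$ be the space of polynomials of degree at most $k$ in each coordinate of $x$ and of degree at most $g$ in $z$. Put $d=\dim V-1\le k^C$. There are $P_\theta\in V$, with $P_{\theta_0}=0$, such that $\sup_{\theta,y}|\ell_\theta-P_\theta|/(1+|z|)^g$ is negligible.

The functionals $P\mapsto\partial_iP(t)$, with $1\le i\le p$ and $t\in Q$, span the dual of $\{P\in V:P(0)=0\}$. Choose $d$ of them, indexed by $(i_j,t_j)$, whose determinant in a fixed basis has maximal absolute value. Let $v=(v_1,\dots,v_d)'$ be the dual basis. By Cramer's rule and (8),

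$$\partial_{i_j}v_l(t_j)=\delta_{jl},\qquad\sup_Q|\partial_iv_l|\le1,\qquad\sup_Q|\partial_i\partial_{i'}v_l|\le2k^2.\tag{9}$$

Hence $|v_l|\le p$ on $Q$. Since the degree in $z$ is fixed, $|v_l(x,z)|\le C(1+|z|)^g$ on the whole sample space. Put $X=v(y)-Ev(y)$ and $X_i=v(y_i)-Ev(y)$. The Marcinkiewicz–Zygmund inequality gives

$$E|X_1+\dots+X_m|^s\le C_s(dm)^{s/2}\qquad(s\ge2,\ m\ge1).\tag{10}$$

We have $P_\theta=EP_\theta-\eta_\theta'X$, where $\eta_\theta$ has entries $-\partial_{i_j}P_\theta(t_j)$. By (8), (5) and $\varphi\ge c_0$ on $Q$, its length is at most $k^CK(\theta)^\kappa$ plus a negligible term. Shorten $\eta_\theta$ by a negligible amount so that $|\eta_\theta|\le k^CK(\theta)^\kappa$. Then

$$\sup_{\theta,y}\frac{|\ell_\theta(y)-K(\theta)+\eta_\theta'X|}{(1+|z|)^g}\doteq0.\tag{11}$$

Define $F(h,t)=\sup_\theta\{\eta_\theta'h-tK(\theta)\}$. This function is convex and positively homogeneous of degree one. Since $\sup_{K\ge0}(aK^\kappa-tK)\le a^\lambda t^{1-\lambda}$,

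$$0\le F(h,t)\le k^Cn^\gamma(|h|/\sqrt n)^\lambda\qquad(t\ge n/4).\tag{12}$$

*Step 2: a normal summand.* Let $N=\lfloor n/2\rfloor$ and $S=X_1+\dots+X_N$. We claim that $S$ is within negligible total variation distance of

$$T+\sigma Z,\qquad k^{-C}\sqrt n\le\sigma\le\sqrt n,\qquad|T|\le k^C\sqrt n,\tag{13}$$

where $\sigma$ is constant and $Z\sim N_d(0,I_d)$ is independent of $T$. We use the splitting method familiar from central limit theorems in total variation (see [1]). A single $X_i$ need not have a density, so we split sums of $d$ observations.

Let $\rho=(16pk^2d^2)^{-1}$, and choose cubes $Q_j\subset Q$ of side $\rho$ with $t_j\in Q_j$. Let $U_j$ be independent and uniform on $Q_j$, and put $W=\sum_{j=1}^dv(U_j)$. For each $j$, condition on all coordinates of $U_j$ except the $i_j$th. The remaining coordinates form a vector $u$ that is uniform on a cube $D\subset\mathbb R^d$ of side $\rho$, and $W=\Phi(u)$.

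By (9), the Jacobian matrix of $\Phi$ differs from the identity by at most $1/(8d)$ in the maximum row sum norm. Thus $\Phi$ is injective and its Jacobian determinant lies in $[7/8,8/7]$.

Let $D'$ be the concentric cube of side $(1-1/(2d))\rho$, which has at least half the volume of $D$. Put $\rho_1=\rho/(8d)$. If $u\in D'$ and $|h|\le\rho_1$, the map

$$u'\mapsto u'-\Phi(u')+\Phi(u)+h$$

is a contraction of the sup-norm ball of radius $2\rho_1$ about $u$ into itself. This ball lies in $D$, so $\Phi(D')+h\subset\Phi(D)$.

The density of $\Phi(u)$ is at least $(7/8)\rho^{-d}$ on $\Phi(D)$, while its density given $u\in D'$ is at most $(16/7)\rho^{-d}$. Integrating over the conditioned coordinates, and writing $\nu$ for the law of $W$ given $u\in D'$, we obtain

$$\mathrm{law}(W)\ge\tfrac13\,\nu*\delta_h\qquad(|h|\le\rho_1).$$

Consequently $\mathrm{law}(W)\ge\frac13\nu*\nu_1$, where $\nu_1$ is $N_d(0,\sigma_1^2I_d)$ conditioned on $|h|\le\rho_1$, with $\sigma_1=\rho_1/(k\sqrt d)$. The total variation distance of $\nu_1$ from that normal law is at most $2de^{-k^2/2}$, which is negligible.

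Since $\varphi\ge(c_0/d)\sum_j1_{Q_j}$, we can generate each observation by first drawing a label in $\{0,\dots,d\}$. Each label $j\ge1$ has probability $\pi_0=c_0\rho^p/d$ and produces a uniform point of $Q_j$. For small $\tau$, we have $N\pi_0\ge\sqrt n$. By Chernoff's bound, outside an event of negligible probability, every nonzero label occurs at least $N_1=\lfloor N\pi_0/2\rfloor$ times. Then $S$ is the sum of $N_1$ independent copies of $W$ and an independent remainder.

Each copy can be drawn from $\nu*\nu_1$ with probability $1/3$. Outside another event of negligible probability, this happens at least $N_2=\lfloor N_1/6\rfloor$ times. Replacing the first $N_2$ summands with law $\nu_1$ by normal ones gives $T+\sigma Z$, with $\sigma=\sigma_1\sqrt{N_2}$. Finally, by (10), the events $|S|>k\sqrt{dn}$ and $|Z|>k\sqrt d$ have negligible probability. We may therefore replace $T$ by zero when $|T|>2k\sqrt{dn}$. This proves (13).

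*Step 3: smoothness.* Let $G(h,t)=EF(T+\sigma Z+h,t)$. For integers $a,c\ge0$ and $n/4\le t\le2n$, we claim that

$$\|\nabla_h^a\partial_t^cG(h,t)\|\le k^Cn^{\gamma-a/2-c}(1+|h|/\sqrt n)^C,\tag{14}$$

where $C$ may depend on $a$ and $c$. Write $h=\sigma\bar h$ and $t=n\bar t$, and let $\phi_d$ be the density of $Z$. By homogeneity, $F(\cdot,t)=\bar tF(\cdot/\bar t,n)$, so

$$G(h,t)=E\int F(\sigma\xi,n)\ \bar t^{\,d+1}\phi_d(\bar t\xi-T/\sigma-\bar h)\,d\xi.$$

Only the kernel depends on $(\bar h,\bar t)$. A derivative of order $m$ multiplies it by a factor bounded by $C_m(d+|Z|+|\xi|)^{2m}$, where $Z=\bar t\xi-T/\sigma-\bar h$. Also $|\xi|\le4(|Z|+|T|/\sigma+|\bar h|)$. Each derivative in $h$ carries a further factor $1/\sigma$, and each derivative in $t$ a factor $1/n$. Thus (14) follows from (12) and (13).

*Step 4: return to the criterion.* For bounded $|m-n|$ and $-1\le w\le2$, put $S_m'=X_{N+1}+\dots+X_m$ and

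$$\tilde M_m(w)=-EG(S'_{m-1}+wX_m,\ m-1+w).$$

By (11) and Step 2, $M_m(w)\doteq\tilde M_m(w)$ uniformly in $w$. Here the event on which the coupling fails is handled by the Cauchy–Schwarz inequality, (10) and (12). By (10) and (14),

$$|\tilde M_m^{(a)}(w)|\le k^Cn^{\gamma-a/2}.\tag{15}$$

Let $w\in[0,1]$, and let $\check\theta$ be any measurable minimizer in the definition of $M_m(w)$. Then

$$M_m(w\pm s)\le M_m(w)\pm sE\ell_{\check\theta}(y_m)\qquad(0<s\le1).$$

If $e_n>0$ is a negligible bound for $|M_m-\tilde M_m|$, it follows that

$$|E\ell_{\check\theta}(y_m)-\tilde M_m'(w)|\le2e_n/s+s\sup|\tilde M_m''|.$$

This is negligible for $s=\sqrt{e_n}$. The bound does not depend on the choice of minimizer, so it applies to every observation after relabelling. Hence

$$r_{m-1}\doteq\tilde M_m'(0),\qquad M_n/n\doteq\tilde M_n'(1),\qquad B_n(w)\doteq n\{r_n-\tilde M_n'(w)\}.\tag{16}$$

*Step 5: differences in the sample size.* Since $EX=0$, Step 4 gives

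$$M_m\doteq-EG(S_m',m),\qquad r_m\doteq-E\partial_tG(S_m',m).$$

Taking a forward difference in $m$ replaces a function $\Psi(h,t)$ inside such an expectation by

$$E\Psi(h+X,t+1)-\Psi(h,t)=E\int_0^1\big\{\partial_t\Psi(h+X,t+s)+(1-s)X'\nabla_h^2\Psi(h+sX,t)X\big\}ds.$$

If $\Psi$ satisfies all the bounds (14), this new function satisfies them for $t$ near $n$ with $\gamma$ lowered by one. Iteration proves (7) for $M_n$ and $r_n$. The bound for $b_n$ then follows from (4).

*Step 6: conclusion.* Put $\beta=-\tilde M_n''(0)$ and $\omega_n=n^{\gamma-3/2+\varepsilon}$. By (15),

$$\tilde M_n'(w)=\tilde M_n'(0)-\beta w+O(w^2\omega_n).$$

Use (16) and $\int_0^1\tilde M_n'(w)dw\doteq\Delta M_n$ to obtain

$$M_n/n=r_{n-1}-\beta+O(\omega_n),\qquad\Delta M_n=r_{n-1}-\beta/2+O(\omega_n),\tag{17}$$

$$B_n(w)=n\Delta r_n+n\beta w+O((1+nw)\omega_n).\tag{18}$$

The first equation of (17) and the bound on $\Delta r_n$ give $\beta=b_n/n+O(\omega_n)$. The second gives

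$$\Delta b_n=n\Delta r_n+r_{n-1}-\Delta M_n=n\Delta r_n+\beta/2+O(\omega_n).$$

Substitution in (18) proves (6). □

The proof shows where the number $1/2$ comes from. It is the integral $\int_0^1w\,dw$ in (17), and does not depend on a quadratic approximation in $\theta$. What CCV needs from the model is that the optimism be nearly constant in $n$.

### 3.2. The correcting weight in analytic models

We next determine the growth of the optimism under the following condition.

**Condition B.** The set $\Theta\subset\mathbb R^q$ is compact and subanalytic. For example, it may be defined by finitely many analytic equations and inequalities. The functions $\theta\mapsto\ell_\theta(y)$ extend holomorphically, and measurably in $y$, to a common complex neighbourhood of $\Theta$. There they satisfy $|\ell_\theta(y)|\le H(y)$, where $H$ has moments of all orders.

**Definition.** The *Bernstein exponent* of the pair (1), (2) is the supremum of those $\kappa\in[0,1]$ for which (5) holds with some constant $C$.

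From now on, $\kappa$ denotes this exponent.

**Theorem 2.** *Assume Conditions A and B. Then $\kappa$ is rational and satisfies (5).*

*(i) If $\kappa<1$, there are $b>0$ and $\delta>0$ such that $b_n=bn^\gamma\{1+O(n^{-\delta})\}$ and, uniformly in $w\in[0,1]$,*

$$B_n(w)=bn^\gamma\Big\{w-\frac{\kappa}{2(1-\kappa)n}+O\big((w+n^{-1})n^{-\delta}\big)\Big\}.\tag{19}$$

*Consequently, $B_n(w_n)=o(b_n/n)$ if and only if $nw_n\to\kappa/\{2(1-\kappa)\}$.*

*(ii) If $\kappa=1$, then $\sup_{0\le w\le1}|B_n(w)|=O(n^{-A})$ for every $A$.*

**Proof.** The positive constant $\delta$ may decrease from line to line.

*Step 1: monomial coordinates.* We follow the construction of Watanabe's standard form [12], but resolve $K$ and $\|\ell_\theta\|^2$ together. We use two results of Bierstone and Milman [3, Theorem 0.1 and Corollary 4.9]. First, a compact subanalytic set is the analytic image of a compact real analytic manifold. Second, an analytic function that is not identically zero on a connected manifold becomes, after a proper surjective analytic change of variables, locally a monomial times a nonvanishing function.

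On each component, apply the second result to the product of those of $K$ and $\|\ell_\theta\|^2$ that do not vanish identically. Each factor then has the same monomial form. After rescaling and reflecting coordinates, $\Theta$ is covered by the images of finitely many cubes $[0,1]^q$ under maps $\theta(u)$. These maps are holomorphic near the closed polydisc of radius 2 and take values in the neighbourhood of Condition B. Discard the cubes on which $\|\ell_\theta\|\equiv0$. On each remaining cube,

$$\|\ell_{\theta(u)}\|^2=u^{2\alpha}e_1(u),\qquad\text{and either}\quad K\equiv0\quad\text{or}\quad K=u^\mu e_2(u),$$

with multi-indices $\alpha,\mu$ and positive analytic functions $e_1,e_2$. These identities also hold in a real neighbourhood of $u=0$.

For every $\chi\in L^2(\varphi)$, the analytic function $E[\chi\ell_{\theta(u)}]$ is $O(|u^\alpha|)$ near zero, so it is divisible by $u^\alpha$. Together with Cauchy's estimates, this gives almost surely

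$$\ell_{\theta(u)}(y)=u^\alpha a(y,u),\qquad a(y,u)=\sum_\nu a_\nu(y)u^\nu,\qquad|a_\nu|\le2^{-|\nu|}H,\tag{20}$$

and $Ea(y,u)^2=e_1(u)$.

Condition (5) holds with a positive exponent $\kappa'$ exactly when, on every remaining cube, $K\not\equiv0$ and $\alpha\ge\kappa'\mu$ componentwise. Therefore $\kappa$ is rational and attained. If $\kappa=1$, then (5) holds for every smaller exponent, and (ii) follows from Theorem 1 because $\gamma\to-\infty$ as the exponent tends to one.

Assume now that $\kappa<1$. Let $\mathcal U$ be the disjoint union of the remaining cubes, and let $\mathcal U_0=\{u\in\mathcal U:K=0\}$. The function $\psi(u)=u^\alpha/K^\kappa$ extends to a Hölder continuous function on each cube. Define

$$\zeta_n(u)=-\psi(u)\sum_\nu\xi_{n,\nu}u^\nu,\qquad\xi_{n,\nu}=\frac1{\sqrt n}\sum_{i=1}^n\{a_\nu(y_i)-Ea_\nu\}.$$

By (20), the $L^s$ norm of $\xi_{n,\nu}$ is at most $C_s2^{-|\nu|}$. Hence the Hölder norm $\Gamma_n$ of $\zeta_n$, taken to include its supremum, has all moments bounded in $n$.

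There is a point $u^*\in\mathcal U_0$ at which $\zeta_n$ has positive variance. Indeed, by maximality of $\kappa$, some cube has either $K\equiv0$, or $\alpha_j=\kappa\mu_j$ and $\mu_j>0$ for some $j$. In the first case take $u^*=(1,\dots,1)$. In the second, replace its $j$th coordinate by zero. In both cases $\psi(u^*)>0$ and $Ea(y,u^*)^2>0$, while $Ea(y,u^*)=\lim_{u\to u^*}K/u^\alpha=0$.

*Step 2: the maximized log-likelihood.* Put $t(u)=n^{\lambda/2}K(\theta(u))$. Then

$$-\sum_{i=1}^n\ell_{\theta(u)}(y_i)=\sqrt nK^\kappa\zeta_n(u)-nK=n^\gamma\{t(u)^\kappa\zeta_n(u)-t(u)\}.$$

Since $\theta_0$ and the discarded cubes give the value zero,

$$-n^{-\gamma}M_n=E\max_{u\in\mathcal U}\{t(u)^\kappa\zeta_n(u)-t(u)\}_+.\tag{21}$$

Let $\zeta_n^*=\max_{\mathcal U_0}(\zeta_n)_+$ and $c_\kappa=\max_{t\ge0}(t^\kappa-t)>0$. For $s\ge0$, we have $\max_{t\ge0}(t^\kappa s-t)=c_\kappa s^\lambda$, attained at some $t\le s^\lambda$.

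On a cube with $K=u^\mu e_2$ and $\mu\ne0$, two facts hold for small $s$. A point with $K=s$ lies within $Cs^{1/|\mu|}$ of $\mathcal U_0$, because one of the coordinates occurring in $u^\mu$ is that small. Conversely, each $u_0\in\mathcal U_0$ lies within $Cs^{1/|\mu|}$ of a point with $K=s$, because $K\ge v^{|\mu|}/C$ at $u_0+v\{(1,\dots,1)-u_0\}$ for $0\le v\le1$. On the other cubes, $K$ is identically zero or bounded away from zero.

Fix a small $\varepsilon<1/4$ and consider the event $\Gamma_n\le n^\varepsilon$. Only points with $t(u)\le n^{\lambda\varepsilon}$, and hence $K\le n^{-\lambda/4}$, can contribute to (21). The first fact and Hölder continuity bound the maximum above by

$$c_\kappa(\zeta_n^*)^\lambda+O(n^{(\lambda+1)\varepsilon-\delta_1}),$$

where $\delta_1>0$ does not depend on $\varepsilon$. If $\kappa>0$, the second fact, applied at a maximizer in $\mathcal U_0$ and the optimal $t$, gives a matching lower bound. If $\kappa=0$, the lower bound follows by taking $u\in\mathcal U_0$. Both the maximum and $c_\kappa(\zeta_n^*)^\lambda$ are always at most $\Gamma_n^\lambda$, so the complementary event contributes negligibly. Thus

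$$-n^{-\gamma}M_n=c_\kappa E(\zeta_n^*)^\lambda+O(n^{-\delta}).$$

*Step 3: normal approximation.* The variable $\zeta_n^*$ is a fixed function of the coefficients $\xi_{n,\nu}$ from all the cubes, and this function is Lipschitz in the $\ell^1$ norm. Let $\zeta^*$ be the same function of a centred normal family with the same covariances. It has all moments, and $P(\zeta^*>0)>0$ because of the point $u^*$.

Deleting the coefficients with $|\nu|>\log n$ changes $\zeta_n^*$ and $\zeta^*$ by $O(n^{-1/2})$ in $L^1$. It leaves $O(\log^qn)$ variables. Consider a function of these variables that is 1-Lipschitz in the $\ell^1$ norm. Convolution with $N(0,s^2I)$ changes it by $O(s\log^qn)$ and makes its third partial derivatives $O(s^{-2})$. Replacing the $n$ summands one at a time by normal ones then changes its expectation by $O(s^{-2}n^{-1/2})$. With $s=n^{-1/6}$, we conclude that

$$E\chi(\zeta_n^*)-E\chi(\zeta^*)=O(n^{-1/7})$$

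uniformly over 1-Lipschitz functions $\chi$. The function $x\mapsto\min(x,n^\varepsilon)^\lambda$ on $[0,\infty)$ has Lipschitz constant $O(n^{\lambda\varepsilon})$, and the truncation is negligible by the moment bounds. Taking $\varepsilon$ small, we obtain

$$M_n=-cn^\gamma+O(n^{\gamma-\delta}),\qquad c=c_\kappa E(\zeta^*)^\lambda>0.\tag{22}$$

*Step 4: differencing.* Suppose that a sequence satisfies $e_n=O(n^{\gamma-\delta})$ with $0<\delta<1$, and $\Delta^2e_n=O(n^{\gamma-2+\varepsilon})$ for every $\varepsilon>0$. With $m=\lfloor n^{1-\delta/2}\rfloor$,

$$\Delta e_n=\frac{e_n-e_{n-m}}m+O(mn^{\gamma-2+\varepsilon})=O(n^{\gamma-1-\delta/3}).\tag{23}$$

By (7) and (22), this applies to $M_n+cn^\gamma$. Hence $\Delta M_n=-c\gamma n^{\gamma-1}+O(n^{\gamma-1-\delta})$. Eliminating $\beta$ from (17) gives $r_{n-1}=2\Delta M_n-M_n/n+O(\omega_n)$, and therefore

$$r_n=c(1-2\gamma)n^{\gamma-1}+O(n^{\gamma-1-\delta}),\qquad b_n=bn^\gamma+O(n^{\gamma-\delta}),$$

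where $b=2c(1-\gamma)>0$. Applying (23) to $b_n-bn^\gamma$ gives $\Delta b_n=\gamma bn^{\gamma-1}+O(n^{\gamma-1-\delta})$. Substitute this in (6) and use $1/2-\gamma=\kappa/\{2(1-\kappa)\}$ to obtain (19). □

The case $\kappa=1/2$ extends the leading-order conclusions of both theorems of [16] to singular models.

**Corollary.** *Assume Conditions A and B. If $\kappa=1/2$, then for some $\delta>0$,*

$$B_{\rm CV}=-\frac cn+O(n^{-1-\delta}),\qquad B_{\rm CCV}=O(n^{-1-\delta}),\tag{24}$$

*where $c=\lim_n2E[L(\hat\theta|Y)-L(\theta_0|Y)]>0$. We have $\kappa=1/2$ if $\Theta$ is connected, $K\not\equiv0$, and one of the following holds.*

*(a) The model contains $\varphi$, its densities are positive on the same set, and $\sup_\theta\int H(y)^2f(y|\theta)dy<\infty$.*

*(b) The model is normal, with analytic mean and positive definite analytic covariance matrix, and some $\theta$ gives the true mean and covariance matrix. The true distribution need not be normal.*

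**Proof.** For $\kappa=1/2$ we have $\gamma=0$ and $b=2c$, so (24) follows from (19) and (22). Under the further assumptions, $K$ takes arbitrarily small positive values. It is therefore enough to show that $K\asymp\|\ell_\theta\|^2$.

In case (a), put $s=\ell_\theta/2$. Then $Ee^{-s}=1$, so $K/2=E(e^{-s}-1+s)$. We have

$$C^{-1}\min(s^2,1)\le e^{-s}-1+s\le s^2(1+e^{-s})/2.$$

By (20), $|\ell_\theta|\le C\|\ell_\theta\|H$. The upper inequality thus gives $K\le C\|\ell_\theta\|^2$. Also $E\ell_\theta^4\le C\|\ell_\theta\|^4$, so the Paley–Zygmund inequality gives $P(|\ell_\theta|\ge\|\ell_\theta\|/2)\ge1/C$. Since $\|\ell_\theta\|$ is bounded, the lower inequality gives $K\ge\|\ell_\theta\|^2/C$.

In case (b), $\ell_\theta$ is a quadratic polynomial in $y$. Replace $\varphi$ by the normal density with the same first two moments. This leaves $K$ unchanged and replaces $\|\cdot\|$ by an equivalent norm on quadratic polynomials, so case (a) applies. □

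In a regular model $c=\mathrm{tr}(J^{-1}I)$. In a singular model $c$ involves the maximum of a normal process, and CCV removes the term $c/n$ without estimating it.

Theorem 2 also fixes the sign of the bias of CV. Under Conditions A and B with $0<\kappa<1$, CV overestimates the risk for all large $n$. Equivalently, the learning curve $r_n$ is eventually strictly decreasing. Learning curves can increase at finite sample sizes [6], and monotonicity throughout their range of finiteness has been proved for normal and gamma models [8].

The exponent $\kappa$ depends on the unknown $\varphi$. When it is in doubt, (7) justifies extrapolation of the kind used in [15] for regular models. Let $\mathrm{CV}_j$ be the leave-$j$-out criterion, scaled as $n$ times the average held-out loss. Under the assumptions of Theorem 1 and for fixed $m$, the criterion $\sum_{j=1}^m(-1)^{j-1}\binom mj\mathrm{CV}_j$ has bias $n\Delta^mr_n=O(n^{\gamma-m+\varepsilon})$. It requires no knowledge of $\kappa$.

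## 4. Examination by examples

All the candidate models in this section are bivariate normal with identity covariance matrix, so the examples can be treated without simulation.

**Example 1: the weight changes with the true distribution.** Let the candidate mean be $(\theta,\theta^2)'$, $|\theta|\le1$, and let the true distribution be $N_2((0,m)',I_2)$. Up to a constant, $K(\theta)=(1-2m)\theta^2+\theta^4$. If $m\le1/2$, then $\theta_0=0$ and $\|\ell_\theta\|\asymp|\theta|$. If $m>1/2$, two different densities minimize $K$, so $\kappa=0$. Theorem 2 gives Table 1, where $b>0$ depends on $m$.

*Table 1. Correcting weights and leading biases in Example 1.*

| True mean | $\kappa$ | Correcting weight | $B_{\rm CV}$ | $B_{\rm CCV}$ |
|---|---|---|---|---|
| $m<1/2$ | $1/2$ | $1/(2n)$ | $-(b/2)n^{-1}$ | $o(n^{-1})$ |
| $m=1/2$ | $1/4$ | $1/(6n)$ | $-(b/6)n^{-2/3}$ | $(b/3)n^{-2/3}$ |
| $m>1/2$ | $0$ | $0$ | $o(n^{-1/2})$ | $(b/2)n^{-1/2}$ |

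The middle row has the same degeneracy as the Bayes example in [14]. There, CCV doubles the bias and reverses its sign. In general, for $0<\kappa<1$, (19) gives

$$|B_{\rm CCV}/B_{\rm CV}|\to|1-2\kappa|/\kappa .$$

So CCV reduces the leading bias when $1/3<\kappa<1$, and increases it when $\kappa<1/3$.

**Example 2: every positive rational coefficient occurs.** Let the true distribution be $N_2(0,I_2)$. For integers $0<\alpha<\mu$, take the candidate mean

$$(1+\theta^\mu)^{1/2}\big(\cos(\theta^\alpha),\sin(\theta^\alpha)\big)',\qquad0\le\theta\le1.$$

Then $K=\theta^\mu$ and $\|\ell_\theta\|\asymp\theta^\alpha$. Hence $\kappa=\alpha/\mu$, and the correcting weight is $\alpha/\{2(\mu-\alpha)n\}$.

**Example 3: no universal $\delta$ is possible in (24).** Let the true distribution be $N_2(0,I_2)$. For a rational $s\in(0,1)$, let the candidate mean range over

$$\Theta=\{\theta:0\le\theta_1\le1,\ |\theta_2|\le\theta_1^{1+s}\}.$$

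The Corollary applies, and $-M_n=E\max_{h\in\sqrt n\Theta}(2h'Z-|h|^2)$ with $Z\sim N_2(0,I_2)$. By dominated convergence, $M_n\to-1/2$, so $b=1$. The choice $h_1=Z_11\{0\le Z_1\le\sqrt n\}$ and $h_2=\mathrm{sign}(Z_2)n^{-s/2}h_1^{1+s}$ shows that

$$-M_n\ge1/2+n^{-s/2}/C\quad\text{for large }n.\tag{25}$$

Suppose that $B_{\rm CCV}=O(n^{-1-\delta})$ with $s/2<\delta<1/2$. Theorem 1 gives $\Delta b_n=O(n^{-1-\delta})$, hence $b_n=1+O(n^{-\delta})$, and then $n\Delta r_n=-1/(2n)+O(n^{-1-\delta})$. Summing and using (4), we obtain $M_n=-1/2+O(n^{-\delta})$, which contradicts (25). Since $s$ can be arbitrarily small, no exponent $\delta$ works for all correctly specified models. In particular, the order $O(n^{-2})$ of [16] does not extend to them.

**Example 4: failure for lattice data.** Let $y$ be uniform on $\{-1,1\}^2$, and let the candidate mean range over $\Theta=\{\theta:\theta_1^2=\theta_2^2\le1\}$. The mean and covariance matrix are correctly specified, and $\kappa=1/2$. Among the assumptions of Theorem 2, only the density requirement in Condition A fails. For $x\in[-1,1]^2$,

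$$\max_{\theta\in\Theta}(2\theta'x-|\theta|^2)=|x|^2/2+|x_1x_2|.$$

This value equals $|\theta|^2=K(\theta)$ at a maximizer, so $r_m=-M_m/m$ for every $m$.

Let $n$ be odd, let $S$ be a sum of $n-1$ independent random signs, and put $p_n=P(S=0)$ and $t=n-1+w$. Since $E|S|=(n-1)p_n$, a further independent sign $e$ satisfies $E|S+we|=tp_n$ for $0\le w\le1$. Therefore

$$M_n(w)=-\frac{n-1+w^2}{t}-tp_n^2,\qquad r_n=\frac1n+p_n^2,\qquad r_{n-1}=\frac1{n-1}+p_n^2.$$

For $0<w<1$, the function $M_n(w)$ is differentiable. The inequality for $M_n(w\pm s)$ in Step 4 of Theorem 1 then gives exactly

$$B_n(w)=n\{r_n-M_n'(w)\}=n+1-\frac{n^2(n-1)}{t^2}+2np_n^2.$$

Since $np_n^2\to2/\pi$, we conclude that along odd $n$,

$$B_{\rm CV}=-\frac1{n-1},\qquad B_{\rm CCV}\to\frac4\pi .$$

On a lattice, the two branches of the model tie with probability of order $n^{-1/2}$. Any positive weight, however small, lets the held-out observation break the tie in its own favour. Thus the density requirement cannot simply be dropped from Theorems 1 and 2.
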